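# ON THE LAW OF THE ITERATED LOGARITHM FOR LEAST SQUARES WITH AN INCREASING NUMBER OF REGRESSION VARIABLES

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression with nonrandom design and i.i.d. errors is refitted as both observations and variables are added. Let $\kappa_T$ be a condition number comparing the Gram matrices of the first $T/2$ and the first $T$ observations. The least-squares estimates of a coefficient over this range are shown to form a family of dimension $O(\sqrt{\kappa_T})$, however many variables there are. For normal errors and nondecreasing $K_T$, the upper bound of the law of the iterated logarithm holds for all designs with $\kappa_T\le K_T$ if and only if $K_T=o\{(\log\log T)^2\}$. Under this condition the law holds with equality if the errors have more than two moments and the least-squares weights are evenly spread. If $\kappa_T\le\kappa$ and the weights are only logarithmically small, the number of moments needed for the upper bound is of order $\sqrt\kappa$. An application to strongly consistent selection of variables is given.

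## § 1. Introduction

Let $x_1(t),x_2(t),\dots$ be nonrandom regression variables, and let

$$y(t)=\sum_{j\in I_p}\alpha_jx_j(t)+\varepsilon(t),\qquad t=1,2,\dots,\tag{1.1}$$

where $I_p$ is the finite set of indices with $\alpha_j\ne0$, and the $\varepsilon(t)$ are i.i.d. with mean zero and variance $\sigma^2>0$. At time $T$ the candidates are the first $P_T$ variables, where $P_T$ is nonrandom and nondecreasing.

Write $X(T,P)$ for the matrix of the first $T$ observations on the first $P$ variables, and $G(T,P)=X(T,P)'X(T,P)$. For $j\le P$ put

$$a_j(T,P)=X(T,P)G(T,P)^{-1}e_j,\quad c_j(T,P)=\|a_j(T,P)\|^2,\quad u_j(T,P)=\frac{a_j(T,P)}{\|a_j(T,P)\|}.$$

Vectors are extended by zeros when necessary. The standardized least-squares estimate of $\alpha_j$ is

$$Z_j(T,P)=\frac{\hat\alpha_j(T,P)-E\hat\alpha_j(T,P)}{\sigma\,c_j(T,P)^{1/2}}=\frac{u_j(T,P)'\varepsilon}{\sigma}.\tag{1.2}$$

If $I_p\subseteq\{1,\dots,P\}$, then $E\hat\alpha_j(T,P)=\alpha_j$.

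For fixed $P$, Lai, Robbins and Wei [12] proved that $c_j\to0$ implies strong consistency of $\hat\alpha_j$. Lai and Wei [13] proved a law of the iterated logarithm, assuming more than two moments and logarithmically small weights. An and Gu [1] used this law to show that BIC and its backward version select $I_p$ with strong consistency. They raised the case in which $P$ increases with $T$, and said that it calls for an improvement of the Lai–Wei theorem which they had not obtained. That improvement is the subject of this paper.

The difficulty is the following. For fixed $P$ the vectors $a_j(T,P)$ have orthogonal increments in $T$, and for fixed $T$ they have orthogonal increments in $P$. In either case the variance is a clock that measures how far the estimate has moved. But new observations lower the variance and new variables raise it. When both arrive, the estimate can move a long way while its variance stays nearly constant.

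Treating each $P$ separately adds a term $\log P_T$ to $\log\log T$, and so preserves the law only when $P_T=(\log T)^{o(1)}$. There are almost sure results in increasing dimension for selection rules [3] and for the error of the whole coefficient vector [8]. We know of no law of the iterated logarithm for general designs with unrestricted growth of $P_T$.

We measure the design by numbers $\kappa_T$ such that, for all large $T$ and some positive diagonal matrices $D_T$,

$$D_T\le G(\lfloor T/2\rfloor,P_T),\qquad G(T,P_T)\le\kappa_TD_T\tag{1.3}$$

in the order of symmetric matrices. For instance, suppose that the Gram matrices in (1.3), normalized to unit diagonal, have eigenvalues in $[\lambda,\Lambda]$. Suppose also that no squared column norm grows by more than a factor $K$ between $T/2$ and $T$. Then we may take $\kappa_T=K\Lambda/\lambda$. Condition (1.3) forces $P_T\le T/2$ and puts no other limit on $P_T$.

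The main result, Theorem 1, says that the vectors $a_j(T,P)$ in such a range have doubling dimension $O(\sqrt{\kappa_T})$. For normal errors, the largest $|Z_j(T,P)|$ in the range therefore has expectation $O(\kappa_T^{1/4})$. The proof sums an identity for least-squares weights by means of Hilbert's inequality. The idea of using that inequality, with weights $1/(l-k)$ on ordered pairs, comes from the lower bound of Høyer, Neerbek and Shi [10] for quantum search in an ordered list. Our extremal designs imitate binary search.

In § 2 we prove this bound, derive the iterated logarithm laws and a selection theorem, and show by an example that the conditions on $\kappa_T$ are sharp. In § 3 we discuss the scope of the results.

## § 2. The Law of the Iterated Logarithm and the Consistency of Selection

We begin with a finite design having $T_1$ rows and $Q$ columns. Suppose that, for some $T_0\le T_1$ and some positive diagonal $D$,

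$$D\le G(T_0,Q),\qquad G(T_1,Q)\le\kappa D.\tag{2.1}$$

For $h\in\mathbb R^Q$ put $a(T,P)=X(T,P)G(T,P)^{-1}(h_1,\dots,h_P)'$. The pairs $(T,P)$ range over $T_0\le T\le T_1$ and $1\le P\le Q$, with $P\ge j$ when the $j$th coefficient is concerned.

**Theorem 1.** Assume (2.1), and put $m=224\sqrt\kappa$.

(i) Every subset of $\{a(T,P)\}$ of diameter $\Delta$ is a union of at most $2^m$ sets of diameter at most $\Delta/2$.

(ii) For each $j$ and $r=0,1,\dots$, the set $\{u_j(T,P)\}$ is a union of at most $2^{m(r+4)}$ sets of diameter at most $2^{-r}$.

(iii) If the errors are normal, there is an absolute constant $C$ such that, for each $j$ and $x>0$,

$$E\max_{T,P}|Z_j(T,P)|\le C\kappa^{1/4},\qquad \Pr\Big\{\max_{T,P}|Z_j(T,P)|>C\kappa^{1/4}+x\Big\}\le e^{-x^2/2}.\tag{2.2}$$

**Proof.** Let $X=X(T_1,Q)$. Replacing $X$ by $XD^{-1/2}$ and $h$ by $D^{-1/2}h$ does not change $a(T,P)$, so we take $D=I$.

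Let $E_T$ be the projection on the first $T$ coordinates of $\mathbb R^{T_1}$, and $\Pi_P$ the projection on the first $P$ coordinates of $\mathbb R^Q$. For $a=a(T,P)$ there is a vector $v$ with

$$v=\Pi_Pv,\qquad a=E_TXv,\qquad \Pi_P(X'a-h)=0.\tag{2.3}$$

Consider pairs $(T^{(k)},P^{(k)})$, $k=1,\dots,N$, with corresponding $a_k,v_k,E_k,\Pi_k$. Suppose that $\delta\le\|a_k-a_l\|\le\Delta$ for $k\ne l$, where $\delta>0$. We shall bound $N$.

First suppose that $T^{(k)}$ and $P^{(k)}$ are both nondecreasing, and let $k<l$. By (2.3), $X'(a_k-a_l)$ is orthogonal to $v_k$. Hence

$$(a_k-a_l,a_k)=-(a_k-a_l,(I-E_k)Xv_k)=((E_l-E_k)Xv_k,a_l).$$

Both $a_k$ and $a_l$ lie in the range of $E_l$, so

$$(a_k-a_l,a_l)=(X'(a_k-a_l),v_l)=((\Pi_l-\Pi_k)(X'a_k-h),v_l).$$

Subtract these equalities, and use the following consequences of (2.3):

$$(E_l-E_k)a_1=0,\quad (E_l-E_k)(Xv_N-a_N)=0,\quad (\Pi_l-\Pi_k)v_1=0,\quad (\Pi_l-\Pi_k)(X'a_N-h)=0.$$

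We obtain

$$\|a_k-a_l\|^2=((E_l-E_k)f_k,g_l)+((\Pi_l-\Pi_k)\tilde f_k,\tilde g_l),\tag{2.4}$$

where

$$f_k=X(v_k-v_N)+a_N-a_1,\quad g_l=a_l-a_1,\quad \tilde f_k=X'(a_N-a_k),\quad \tilde g_l=v_l-v_1.$$

By (2.1), the operator norm of $X$ is at most $\sqrt\kappa$, and

$$\|v_k-v_l\|\le\|E_{T_0}X(v_k-v_l)\|=\|E_{T_0}(a_k-a_l)\|\le\Delta.$$

Consequently

$$\|f_k\|\le2\sqrt\kappa\,\Delta,\qquad\|\tilde f_k\|\le\sqrt\kappa\,\Delta,\qquad\|g_l\|\le\Delta,\qquad\|\tilde g_l\|\le\Delta.\tag{2.5}$$

Hilbert's inequality states that

$$\sum_{i,i'\ge0}\frac{p_iq_{i'}}{i+i'+1}\le\pi\Big(\sum p_i^2\Big)^{1/2}\Big(\sum q_i^2\Big)^{1/2}.$$

The projections $F_n=E_{n+1}-E_n$ are mutually orthogonal. Applying Hilbert's inequality for each $n$, and then the Cauchy–Schwarz inequality in $n$, gives

$$\begin{aligned}\sum_{k<l}\frac{((E_l-E_k)f_k,g_l)}{l-k}&\le\sum_n\sum_{k\le n<l}\frac{\|F_nf_k\|\,\|F_ng_l\|}{l-k}\\&\le\pi\sum_n\Big(\sum_k\|F_nf_k\|^2\Big)^{1/2}\Big(\sum_l\|F_ng_l\|^2\Big)^{1/2}\\&\le\pi\Big(\sum_k\|f_k\|^2\Big)^{1/2}\Big(\sum_l\|g_l\|^2\Big)^{1/2}.\end{aligned}$$

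The second term of (2.4) is treated in the same way. Since $\sum_{k<l}(l-k)^{-1}=N\sum_{i=2}^Ni^{-1}\ge N(\log N-1)$, it follows from (2.4) and (2.5) that

$$\log N\le1+3\pi\sqrt\kappa\,\Delta^2/\delta^2.\tag{2.6}$$

Secondly suppose that $T^{(k)}$ is nondecreasing and $P^{(k)}$ is nonincreasing. The vector $a_k$ is the shortest element of the affine set $\{a:a=E_ka,\ \Pi_k(X'a-h)=0\}$, and these sets increase with $k$. Thus $\|a_k-a_l\|^2=\|a_k\|^2-\|a_l\|^2$ for $k<l$. Summing over consecutive indices gives

$$N\le1+\Delta^2/\delta^2.\tag{2.7}$$

In general, arrange the pairs in order of $T$. By the Erdős–Szekeres argument, $N$ is at most the product of the lengths of the longest nondecreasing and the longest nonincreasing subsequences of the $P^{(k)}$. With $\delta=\Delta/4$, (2.6) and (2.7) yield

$$N\le17\exp(1+48\pi\sqrt\kappa)\le2^m.$$

The balls of radius $\Delta/4$ about a maximal $\Delta/4$-separated subset cover the given set. This proves (i).

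For (ii), take $h=e_j$ after the rescaling, which does not affect $u_j$. Then $\kappa^{-1/2}\le\|a\|\le1$. Divide the vectors into the classes $2^{-i-1}<\|a\|\le2^{-i}$. There are at most $1+\log_2\sqrt\kappa\le2^m$ classes.

By $r+3$ applications of (i), class $i$ splits into at most $2^{m(r+3)}$ sets of diameter at most $2^{-i-r-2}$. Now (ii) follows from

$$\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|.$$

Finally, Dudley's entropy bound and (ii) give

$$E\max|Z_j|\le C'\sum_{r\ge0}2^{-r}\{m(r+4)\}^{1/2}\le C\kappa^{1/4}.$$

The maximum is a 1-Lipschitz function of $\varepsilon/\sigma$, so Gaussian concentration gives the rest of (2.2). Both inequalities may be found in [5]. ∎

We return to the infinite design and assume (1.3). Let

$$w_T=\max_{j\le P\le P_T}\|u_j(T,P)\|_\infty$$

be the largest standardized weight given to one observation. We use the following conditions:

$$\kappa_T=o\{(\log\log T)^2\};\tag{2.8}$$

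$$\varepsilon(t)\text{ is normal, or for some }q>2,\quad E|\varepsilon(t)|^q<\infty\ \text{ and }\ w_T=O(T^{-1/q}/\log T);\tag{2.9}$$

$$w_T^2=O\{T^{-1}(\log T)^B\}\quad\text{for some }B.\tag{2.10}$$

Under (2.10), any finite moment of order greater than two gives (2.9).

Put

$$U_{n,j}=\{u_j(T,P):2^{n-1}<T\le2^n,\ j\le P\le P_T\},\qquad m_n=224\sqrt{\kappa_{2^n}}.$$

This set has at most $4^n$ elements, and Theorem 1 applies to it with $T_0=2^{n-1}$, $T_1=2^n$ and $Q=P_{2^n}$.

So it contains $2^{-r}$-nets with at most $2^{m_n(r+4)}$ points. Join each point of the $r$th net to a nearest point of the preceding net, and call the difference a link of level $r$. The links of level $0$ are the points of the first net. There are at most $2^{m_n(r+4)}$ links of level $r$, each of length at most $2^{1-r}$.

**Lemma.** Suppose $m_n=O(\log n)$, and fix $b,\eta>0$. Let $\xi_t$ be independent, with mean zero and variance at most one, and suppose $|u_t\xi_t|\le b/n$ for all $t$ and $u\in U_{n,j}$. There is a constant $C_b$ such that, for all large $n$, uniformly in $j$ and $0<x\le n^{2/3}$,

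$$\Pr\Big\{\max_{u\in U_{n,j}}|u'\xi|>C_b\sqrt{m_n}+x\Big\}\le\exp\{-x^2/(2+\eta)\}.$$

**Proof.** Denote the maximum by $W$. Consider $M$ sums of independent centered variables, each sum having variance at most $\tau^2$ and terms bounded by $\beta$. By Bernstein's inequality, their largest absolute value has expectation at most $\tau(2\log2M)^{1/2}+\beta\log2M$ (see [5]).

Apply this with $\beta=2b/n$ to the links of each level $r\le r^*=\lceil\log_2n\rceil$. Apply it once more to the differences between the points of $U_{n,j}$ and their nearest points in the $r^*$th net. There are at most $4^n$ such differences, each of length at most $1/n$. We get

$$EW\le C'\{\sqrt{m_n}+bm_n(\log n)^2/n+n^{-1/2}+b\}\le C_b\sqrt{m_n}.$$

The inequality of Klein and Rio [11, Theorem 1.1] applies to a maximum of sums of independent centered terms bounded by $\beta$, each sum having variance at most one. It states that

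$$\Pr(W\ge EW+x)\le\exp\{-x^2/(2+4\beta EW+3\beta x)\}.$$

Take $\beta=b/n$ and include both signs of $u$. The denominator is $2+o(1)$. ∎

**Theorem 2.** Under (1.3), (2.8) and (2.9),

$$\limsup_{T\to\infty}\ \max_{j\le P\le P_T}\frac{|Z_j(T,P)|}{\{2\log(j\log T)\}^{1/2}}\le1\quad\text{a.s.}\tag{2.11}$$

If (2.10) also holds, then for each fixed $j\le\sup_TP_T$,

$$\limsup_{T\to\infty}\frac{|Z_j(T,P_T)|}{(2\log\log T)^{1/2}}=1\quad\text{a.s.}\tag{2.12}$$

**Proof.** Take $\sigma=1$, fix $\eta>0$, and let $x_{n,j}^2=(2+2\eta)\log(jn)$. Then

$$\sum_{n\ge2}\sum_{j\ge1}\exp\{-x_{n,j}^2/(2+\eta)\}<\infty.\tag{2.13}$$

By (2.8), $\sqrt{m_n}=o(x_{n,j})$ uniformly in $j$. For normal errors, (2.11) follows from (2.2), (2.13) and the Borel–Cantelli lemma, on letting $\eta\downarrow0$.

In the other case, for $t\le2^n$ let $\xi_t$ be $\varepsilon(t)1\{|\varepsilon(t)|\le2^{n/q}\}$ minus its mean. Since $\varepsilon(t)=o(t^{1/q})$ a.s., the truncation changes none of these errors for large $n$.

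For $u\in U_{n,j}$ we have $\|u\|_\infty=O(2^{-n/q}/n)$. The centering therefore changes $u'\varepsilon$ by at most

$$2^n\|u\|_\infty\,2^{n(1-q)/q}E|\varepsilon(1)|^q=O(1/n).$$

Also $|u_t\xi_t|=O(1/n)$, and $x_{n,j}=O(\sqrt n)$ because $j\le2^n$. The Lemma and (2.13) now give (2.11).

It remains to prove the lower bound in (2.12). Let $0<\eta<1$ and $T_i=\lfloor\exp(i^{1+\eta})\rfloor$. Write $Z_j(T_i,P_{T_i})=V_i+Y_i$, where $V_i$ contains the terms with $t\le T_{i-1}$.

By (2.10), $\sum EV_i^2\le\sum T_{i-1}w_{T_i}^2<\infty$, so $V_i\to0$ a.s. The $Y_i$ are independent and their variances tend to one. By the Berry–Esseen bound [15], the error of their normal approximation is $O(w_{T_i}^{\tau})$ with $\tau=\min(q-2,1)$. It is zero for normal errors. In either case it is summable. Hence

$$\sum_i\Pr\big[Y_i>\{2(1-\eta)\log i\}^{1/2}\big]=\infty,$$

and these events occur infinitely often a.s. Since $\log\log T_i\sim(1+\eta)\log i$, letting $\eta\downarrow0$ completes the proof. ∎

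Condition (2.9) asks for polynomially small weights. In [1] and [13] logarithmically small weights are enough. The next theorem recovers this when there are sufficiently many moments.

**Theorem 3.** Suppose that (1.3) holds with $\kappa_T=\kappa$, that $w_T=O\{(\log T)^{-\rho}\}$ for every $\rho>0$, and that $E|\varepsilon(t)|^q<\infty$ for some $q>224\sqrt\kappa$. Then for each fixed $j\le\sup_TP_T$,

$$\limsup_{T\to\infty}\ \max_{j\le P\le P_T}\frac{|Z_j(T,P)|}{(2\log\log T)^{1/2}}\le1\quad\text{a.s.}$$

**Proof.** Take $\sigma=1$ and $m=224\sqrt\kappa<q'<q$. Put $b_t=\max_{u\in U_{n,j}}|u_t|$.

Each $u$ is a sum of links, one from each level, and the $\ell_{q'}$ norm of a link is at most its length. By Minkowski's inequality,

$$\Big(\sum_tb_t^{q'}\Big)^{1/q'}\le\sum_{r\ge0}2^{m(r+4)/q'}2^{1-r}.$$

The right side is finite and does not depend on $n$. Hence $\sum_tb_t^q=O(n^{-\rho})$ for every $\rho$.

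Let $\xi_t$ be $\varepsilon(t)1\{b_t|\varepsilon(t)|\le1/n\}$ minus its mean. The probability that the truncation changes some error is at most $n^qE|\varepsilon(1)|^q\sum b_t^q$, which is summable in $n$. The centering changes $u'\varepsilon$ by at most $n^{q-1}E|\varepsilon(1)|^q\sum b_t^q=o(1)$. Since $|u_t\xi_t|\le2/n$, the Lemma with $x^2=(2+2\eta)\log n$ proves the theorem. ∎

Now we turn to selection. Let $S(J)$ be the residual sum of squares for the index set $J$. Put $J_T=\{1,\dots,P_T\}$ and $\hat\sigma_T^2=S(J_T)/(T-P_T)$. For a penalty $\omega_T$, define

$$\hat I_p(T)=\{j\in J_T:\ S(J_T\setminus\{j\})-S(J_T)>\omega_T\hat\sigma_T^2\}.\tag{2.14}$$

This is a rule of the kick-one-out type (see [3], [14]). It needs $P_T+1$ fits.

**Theorem 4.** Assume (1.3), (2.8) and (2.9), and let $I_p\subseteq J_T$ for large $T$. If

$$\liminf_{T\to\infty}\frac{\omega_T}{\log(P_T\log T)}>2,\qquad \omega_T\,c_j(T,P_T)\to0\quad(j\in I_p),$$

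then $\hat I_p(T)=I_p$ for all large $T$, a.s.

**Proof.** For large $T$ we have $S(J_T)=\|M_T\varepsilon\|^2$, where $M_T$ is a nonrandom projection of rank $T-P_T\ge T/2$. Write $\varepsilon(t)=\xi_t+\zeta_t$, where $\xi_t$ is the centered truncation of $\varepsilon(t)$ at a fixed level.

The Hanson–Wright inequality [16] gives exponentially small probabilities for deviations of order $T$ in $\|M_T\xi\|^2$. Hence $\|M_T\xi\|^2/(T-P_T)\to E\xi_1^2$ a.s. By the strong law, $\limsup\|M_T\zeta\|^2/(T-P_T)\le2E\zeta_1^2$ a.s. Letting the truncation level increase shows that $\hat\sigma_T^2\to\sigma^2$ a.s.

Next,

$$S(J_T\setminus\{j\})-S(J_T)=\hat\alpha_j^2/c_j=(\alpha_jc_j^{-1/2}+\sigma Z_j)^2.$$

By (2.11), this is eventually below $\omega_T\hat\sigma_T^2$ simultaneously for all $j\notin I_p$. For $j\in I_p$ its ratio to $\omega_T$ tends to infinity. ∎

In particular, a penalty of the Hannan–Quinn order $\log\log T$ (see [9]) is allowed when $P_T$ grows like a power of $\log T$.

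We now show that the conditions on $\kappa_T$ in the first three theorems cannot be relaxed in order of magnitude.

**Example.** Fix $s\ge10$ and a complete binary tree of depth $d$. Number its leaves $1,\dots,2^d$ from left to right. Let $\nu_k$ be the inner node at which the paths to leaves $k$ and $k+1$ separate.

Attach a regression variable to each inner node, with $x_1$ at the root. Attach a further variable, called a switch, to each left edge. Every edge gives one row of the design. This row has entry $s$ for the upper node of the edge, $-s$ for the lower node unless it is a leaf, and $s$ for the switch if there is one. Each row and column has at most three nonzero entries, so these rows have Gram matrix at most $9s^2I$.

For $k=1,\dots,2^d$, define *state $k$* as follows.

- The sample contains all left edges, and the right edges leaving $\nu_1,\dots,\nu_{k-1}$.
- The model contains all node variables, and the switches of the left edges leaving $\nu_1,\dots,\nu_{k-1}$.

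The passage to state $k+1$ adds one observation and one variable. We also suppose that other rows contribute a diagonal matrix to the Gram matrix. Its entries lie in $[1,2]$, except that the entry for the root lies in $[1,3]$.

In state $k$, call the right edge leaving $\nu_l$ open if $l<k$. Otherwise call the left edge open. The open edges lead from the root to leaf $k$.

Eliminate the switches from the normal equations $Gv=e_1$. What remains are the equations of an electrical network [7], in which a unit current enters at the root and the leaves are grounded:

- Each inner node is joined to the ground by a conductance equal to its diagonal entry.
- An open edge has conductance $s^2$, and an unobserved edge has conductance zero.
- A left edge whose switch is in the model has conductance $s^2\mu/(s^2+\mu)\le2$, where $\mu$ is the diagonal entry of the switch.

The variance factor $c_1$ is the effective resistance from the root to the ground. The coordinate of $a_1$ at an edge is the current through that edge divided by $s$.

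At each node of the open path, the conductance to the ground through its subtree is at least $s$. This follows by induction from the leaf, since

$$1+(s^{-2}+s^{-1})^{-1}\ge s.$$

At most $5$ of this conductance bypasses the open edge. So a fraction of at most $5/s$ of the current leaves the path at each node. All currents flow away from the root. It follows that

$$c_1\le\min(1/s,\ d/s^2),\qquad
\begin{cases}a_1(e)\ge(1-5/s)^d/s&\text{for edges }e\text{ on the open path},\\[2pt]0\le a_1(e)\le5d/s^2&\text{for all other edges}.\end{cases}\tag{2.15}$$

In particular, let $s\ge40$ and $d=\lfloor s/20\rfloor$. Then $9d/(16s^2)\le c_1\le d/s^2$. The coordinates of $u_1$ are at least $3/(4\sqrt d)$ on the path and at most $1/(3\sqrt d)$ at the other edges.

Choose one leaf below each node of depth $\lfloor d/2\rfloor$. Any two of the chosen paths have at least $d$ edges in their symmetric difference. We thus obtain $2^{\lfloor d/2\rfloor}$ states whose unit vectors satisfy

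$$\|u-\tilde u\|^2\ge(3/4-1/3)^2>1/6.\tag{2.16}$$

**Theorem 5.**

(i) There is an absolute constant $c>0$ such that, for every $\kappa\ge1$, some design satisfying (2.1) has $E\max|Z_1(T,P)|\ge c\kappa^{1/4}$ under normal errors.

(ii) Let $K_T$ be nondecreasing, with $\limsup K_T/(\log\log T)^2>0$. There are a design and a sequence $P_T$ satisfying (1.3) with $\kappa_T=K_T$, and also (2.10), such that under normal errors

$$\limsup_{T\to\infty}\frac{|Z_1(T,P_T)|}{(2\log\log T)^{1/2}}>1\quad\text{a.s.}$$

(iii) Let $q>2$ and $\kappa\ge(100q)^2$. There are $\gamma>0$, a design and a sequence $P_T$ satisfying (1.3) with $\kappa_T=\kappa$ and $w_T=O(T^{-\gamma})$, and a symmetric error law with $E|\varepsilon(t)|^q<\infty$, such that

$$|Z_1(T,P_T)|>T^\gamma\quad\text{for infinitely many }T,\quad\text{a.s.}$$

**Proof.** For (i), take one unit row for each variable as the first $T_0$ rows, and follow them by the tree. Then (2.1) holds with $D=I$ and $\kappa=1+9s^2$. Sudakov's inequality [5] and (2.16) prove the assertion for $s\ge40$. For smaller $\kappa$, a single variable suffices.

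For (ii) and (iii) we place a sequence of trees in one design. Call the times $2^i<t\le2^{i+1}$ *period $i$*. Choose an infinite set $\mathcal I$ of large integers, and for $i\in\mathcal I$ a tree with parameters $s_i,d_i$. We require $s_i$ to be nondecreasing and

$$9\sum_{i'\in\mathcal I,\ i'<i}s_{i'}^22^{i'}\le2^i\qquad(i\in\mathcal I).\tag{2.17}$$

The trees share the root variable $x_1$ and no other variable. After $x_1$, list the variables tree by tree, with the node variables first and the switches in the order of their use.

Every large period $i$ begins with the rows $2^{i/2}e_j'$, one for each of $x_1$ and the variables of the trees with index at most $i+2$. If $i\in\mathcal I$, these are followed by the rows of tree $i$, multiplied by $2^{i/2}$. The left edges come first, and then the right edges in the order of the states.

Let $R_i$ be the number of rows just described. Replace each of them by $r_i$ consecutive copies divided by $\sqrt{r_i}$, where $r_iR_i\le2^i$. All remaining rows are zero. The node variables of tree $i$ enter the model at the start of period $i$, and each switch enters when the last copy of the corresponding right edge is observed. This defines $P_T$, and the pairs $(T,P_T)$ pass through every state of every tree.

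Let $T$ lie in period $i$, and let $s$ be the parameter of the last tree with index at most $i$. Period $i-2$ is complete at time $\lfloor T/2\rfloor$. Together with (2.17), this gives

$$2^{i-2}I\le G(\lfloor T/2\rfloor,P_T),\qquad G(T,P_T)\le(3+9s^2)2^iI.\tag{2.18}$$

Thus (1.3) holds with $\kappa_T=48s^2$. By the Cauchy–Schwarz inequality, $w_T^2$ is at most $2^{2-i}$ times the largest squared row norm up to time $T$.

In any state of tree $i$, eliminate the variables of the earlier trees and divide the Gram matrix by $2^i$. By (2.17), the rows outside tree $i$ then contribute a diagonal matrix of the kind assumed in the Example. So (2.15) applies, and so does (2.16) when $d_i=\lfloor s_i/20\rfloor$. Splitting a row into copies divides its weight by $\sqrt{r_i}$ and preserves the distances between weight vectors.

*Proof of (ii).* There are $0<\theta\le1$ and infinitely many $N$ with $K_{2^N}\ge48(\theta\log N)^2$. Take a rapidly increasing sequence of such $N$. For each of them, put into $\mathcal I$ the multiples of $\lceil\log N\rceil$ in $[N,N^2]$, with $s_i=\theta\log N$ and $d_i=\lfloor s_i/20\rfloor$. Then (2.17) holds, and (1.3) holds with $\kappa_T=K_T$.

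Here $R_i$ is bounded by a power of $i$. Take $r_i=\lfloor2^i/R_i\rfloor$. The row norms up to time $T$ are then bounded by a power of $\log T$, which proves (2.10).

Choose $0<\zeta\le1/50$ so small that tree $i$ has $M=\lfloor i^\zeta\rfloor$ states satisfying (2.16), for all large $i\in\mathcal I$. Let $i^-$ be the element of $\mathcal I$ preceding $i$. In the $k$th of these states write $Z_1=V_{ik}+Y_{ik}$, where $V_{ik}$ contains the terms up to the end of period $i^-$.

The rows occurring in $V_{ik}$ have Gram matrix at most $12s_i^22^{i^-}I$, whereas the whole Gram matrix is at least $2^iI$. Hence

$$EV_{ik}^2\le12s_i^22^{i^--i}\le i^{-1/4}$$

for large $i$. The normal tail bound gives $\max_k|V_{ik}|\to0$ a.s.

The families $\{Y_{ik}\}_k$ are independent for different $i$. Their variances tend to one uniformly. By (2.16), $\operatorname{Var}(Y_{ik}+Y_{il})\le23/6$ for $k\ne l$. With $x^2=(2+\zeta)\log i$, we get

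$$\Pr(Y_{ik}>x)=i^{-1-\zeta/2+o(1)},\qquad \Pr(Y_{ik}>x,\ Y_{il}>x)\le e^{-12x^2/23}\le i^{-24/23}.$$

By Bonferroni's inequality, for large $i$,

$$\Pr\Big(\max_kY_{ik}>x\Big)\ge Mi^{-1-\zeta/2+o(1)}-M^2i^{-24/23}\ge i^{-1+\zeta/4}.$$

The sum over $\mathcal I$ diverges, because the part from $[N,N^2]$ alone tends to infinity with $N$. So these events occur infinitely often a.s. Since $\log\log T\sim\log i$, the upper limit in (ii) is at least $(1+\zeta/2)^{1/2}$.

*Proof of (iii).* Take $s_i=s=13q$ and $d_i=\lfloor i/2\rfloor$. Let $\mathcal I$ consist of the large multiples of an integer that is big enough for (2.17). Then $48s^2\le\kappa$ and $R_i=O(2^{i/2})$. We may take $r_i=\lfloor2^{i/s}\rfloor$, which gives $w_T=O(T^{-1/(2s)})$.

Let the errors be symmetric, with $\Pr(|\varepsilon(t)|>x)=x^{-s/12}$ for $x\ge1$. Their $q$th moment is finite.

For each of the $2^{d_i}$ edges that end in a leaf of tree $i$, mark one copy of its row. That edge is on the open path in one state. In this state, by (2.15) and the inequality $1-5/s\ge2^{-10/s}$, the marked row has standardized weight at least

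$$(1-5/s)^{d_i}(sr_i)^{-1/2}\ge s^{-1/2}2^{-11i/(2s)}.$$

Let $t_i$ be the marked row with the largest absolute error. Then

$$\Pr\{|\varepsilon(t_i)|\le2^{12d_i/s}/i\}\le\exp(-i^{s/12}),$$

which is summable. Therefore, a.s. for large $i$, this row contributes at least $c'2^{i/(2s)}/i$ in absolute value to $Z_1$ in its state, for a constant $c'>0$.

Condition on all the absolute values of the errors and on the signs before period $i$. By symmetry of the sign of $\varepsilon(t_i)$, the conditional probability that $|Z_1|$ is at least the size of this contribution is at least $1/2$. Lévy's conditional form of the Borel–Cantelli lemma shows that this happens infinitely often a.s. Thus (iii) holds with $\gamma=1/(3s)$. ∎

## § 3. Some Further Discussions

Theorems 2 and 5(ii) give the necessary and sufficient condition announced in the abstract. Theorems 3 and 5(iii) show a second change from the case of fixed $P$. With logarithmically small weights, the number of moments required is of order $\sqrt\kappa$.

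In particular, the fourth moment assumed in [1] is no longer enough, even when the eigenvalues of $G(T,P_T)/T$ stay in a fixed compact subset of $(0,\infty)$. In the design of Theorem 5(iii), with all coefficients zero, rule (2.14) selects $x_1$ infinitely often for every penalty bounded by a power of $\log T$.

The conditions of Theorem 2 allow $P_T$ to be proportional to $T$. Suppose the rows are independent of the errors and are i.i.d. centered normal sequences. Suppose the finite sections of their covariance have eigenvalues in a fixed compact subset of $(0,\infty)$, and that $P_T\le\theta T$ with $\theta<1/2$. The bounds for extreme singular values in [6] show that $\kappa_T$ may be taken bounded, a.s. Each $u_j(T,P)$ is uniform on the unit sphere of $\mathbb R^T$, so $w_T^2=O(T^{-1}\log T)$ a.s. Hence (2.11) and (2.12) hold for any errors with more than two moments.

Because (2.11) is uniform in $P$, it applies to any order $\hat P_T\le P_T$ chosen from the data. Under the conditions of Theorem 2, a choice among the nested models that is overconsistent in the sense of [1] leaves the iterated logarithm bound for $\hat\alpha_j-\alpha_j$ unchanged, in units of its nominal standard error. Likewise, (2.2) gives confidence intervals for normal errors with known variance that are simultaneously valid over the sample sizes and correct nested models in the range (2.1). Their width, in standard errors, does not depend on the number of variables.

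The fixed order of the variables is essential to our argument. Over all subsets of $P$ variables, the largest standardized estimate can be of order $\sqrt P$ (see [4]), and this remains possible for well-conditioned designs (see [2]). Our theorems therefore do not establish consistency of the forward and backward methods of [1], whose orders depend on the data. We have also not determined the best constant between $1/100$ and $224$ in the moment condition, nor treated errors with only a finite variance.
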